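# A Pigeonhole Proof for Context Bounded Reachability under TSO with Ordered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdulla, Atig, Furbach and Garg proved that control state reachability under total store ordering (TSO) within $k$ contexts is PSPACE complete for programs that copy, guess and compare natural or real numbers. The comparisons include "larger by at least $n$", and $k$ is fixed or given in unary. We give a shorter proof that constructs no abstract machine. In a store buffer with $k+2$ entries, some two neighbours reach the memory in the same context or never reach it, and these can be merged. One can therefore execute the program in polynomial space, merging entries and renumbering values along the way.

We also derive their companion result directly from two-counter machines: without a context bound, equality and disequality tests make the problem undecidable.

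## 1 Introduction

Under sequential consistency, a write is seen by all threads at once. Under TSO, the memory model of x86 processors, it first waits in a FIFO buffer that belongs to its thread. If the program also ranges over an infinite data domain, a verification algorithm has to cope with buffers of unbounded length and with values of unbounded size.

Abdulla, Atig, Furbach and Garg [1] studied this setting for natural and real numbers with order and gap comparisons. They showed that state reachability is undecidable. Their main theorem says that it becomes PSPACE complete for runs with at most $k$ contexts, where a context is a period in which only one thread executes operations and updates the memory. Here $k$ is fixed or given in unary.

Their upper bound passes through two abstract machines. The first guesses a schedule and, for each write, the context in which it will reach the memory. Its correctness proof moves updates to the ends of contexts. Atomic read-write operations obstruct this move, so they are given a modified semantics, which needs its own equivalence argument. The second machine records the order of the variables. It is justified by an induction on runs, which calls on a further induction to widen gaps.

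In this paper we prove the same theorem while keeping the TSO rules as they are. We regard a buffer entry as a partial map from variables to values, so that two neighbouring entries can be composed into one. Composing is always sound. By the pigeonhole principle, a buffer with $k+2$ entries contains a pair whose composition does not take us further from the target (Lemma 3). This local exchange replaces the first machine, the normal form for runs and the modified semantics. Atomic operations cause no difficulty, because none can occur between the two updates concerned. The second machine and its inductions are replaced by two substitutions of values (Lemmas 2 and 4).

The whole proof of the main theorem is in Section 5, and it uses only Savitch's theorem. Section 4 is independent of it and proves the undecidability result.

## 2 Related Work

The closest work is [1], which contains the only earlier proofs of the two results that we know of. Context bounding is due to Qadeer and Rehof [7]. Atig, Bouajjani and Parlato [3] showed that, with boundedly many contexts, TSO buffers can be replaced by boundedly many copies of the shared variables. The first machine of [1] refines their translation. The insight that writes can be grouped by the context in which they reach the memory comes from these two papers. Our contribution is the exchange argument that makes the translation unnecessary. Combining buffered stores into atomic groups is also known as a hardware technique; see Ros and Kaxiras [8].

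The observation that gaps may be widened comes from [1]. We apply it once, to a whole run. Keeping only the relative order of stored values is standard for automata over ordered data (see [10]), and so is the PSPACE hardness of machines with registers (see [5]).

The undecidability proof in [1] uses a relay thread to simulate lossy channel systems with data, and then invokes the undecidability theorem of Abdulla, Aiswarya and Atig [2]. We keep the relay thread but do not use that theorem. As we recall it, the proof in [2] also guards against losses by a chain of distinct values, and we claim no novelty for that idea. For context bounds under the Release/Acquire model, see Conrado and Pavlogiannis [4].

## 3 Total Store Order (TSO)

We use the model of [1]. The data domain $D$ is $\mathbb N$ or $\mathbb R$. For $n\in\mathbb N$, let $a<_n b$ mean $a+n<b$, and let $a\le_n b$ mean $a+n\le b$. Put
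$$\mathsf{Rl}_{\le n}=\{=,\neq,<,\le\}\cup\{<_n,\le_n\mid n\in\mathbb N\}.$$
The constants $n$ may be written in binary.

Let $X$ be a finite set of shared variables. A *patch* is a partial map from $X$ to the data domain. The patch $f\triangleleft g$ agrees with $g$ where $g$ is defined, and with $f$ elsewhere. The operation $\triangleleft$ is associative.

**Programs.** A program $P$ has a finite set $T$ of threads. Each thread is a finite automaton with private registers, and $R$ is the set of all registers. A transition carries one of six operations:

- a copy $r:=r'$;
- a guess $r:=\circledast$ of an arbitrary value;
- a test of a relation between two registers, which blocks if it fails;
- a write $\mathsf{wt}(x,r)$;
- a read $\mathsf{rd}(x,r)$;
- an atomic read-write $\mathsf{arw}(x,r,r')$.

**TSO Semantics.** A configuration consists of the states of the threads, the values of the registers, a total patch $M$ called the memory, and one buffer per thread. A buffer is a list of patches, oldest first. A thread with buffer $f_1,\dots,f_l$ has the *view*
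$$M\triangleleft f_1\triangleleft\dots\triangleleft f_l .$$
A step of a thread is one of its transitions or an update. Copies, guesses and tests involve only registers. The other steps are as follows, where a register name also stands for its value.

- $\mathsf{wt}(x,r)$ appends the patch $[x\mapsto r]$ to the thread's buffer.
- $\mathsf{rd}(x,r)$ loads into $r$ the value of $x$ in the thread's view.
- $\mathsf{arw}(x,r,r')$ requires that the thread's buffer is empty and that $M(x)=r$. It sets $M(x)$ to $r'$.
- An *update* removes the oldest entry $f$ of the thread's buffer and replaces $M$ by $M\triangleleft f$.

A *run* is a finite sequence of steps that starts with all threads in their initial states, all values $0$ and all buffers empty. Along a run, each buffer entry is a single write. A read thus returns the thread's newest buffered write to $x$ if there is one, and $M(x)$ otherwise. This is exactly the usual TSO semantics. The rules also make sense for buffers that hold larger patches, and we use this in Section 5.

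**The Reachability Problem.** An instance of $\mathsf{Reach}[D,\mathsf{Rl}]$ is a program over $D$ with tests from $\mathsf{Rl}$, together with a state $q_{\mathit{final}}$ of one thread. The question is whether some run reaches $q_{\mathit{final}}$.

## 4 State Reachability with Equality and Disequality

**Theorem 1.** *If $\{=,\neq\}\subseteq\mathsf{Rl}$, then $\mathsf{Reach}[D,\mathsf{Rl}]$ is undecidable. This holds already for two threads, two shared variables and no atomic read-writes.*

We reduce from the undecidable question of whether a two-counter machine, started with both counters zero, halts [6]. Below, the constant $0$ denotes a register that is never assigned.

**A Lossy Queue.** A relay thread repeats $\mathsf{rd}(x,u);\ \mathsf{wt}(y,u)$. The main thread accesses the memory only through the macros
$$\mathsf{send}(r):\ \ \mathsf{wt}(x,r),\qquad\qquad \mathsf{recv}(r):\ \ \mathsf{rd}(y,r);\ r\neq\ell;\ \ell:=r .$$
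Let $v_0=0$, and let $v_1,v_2,\dots$ be the values sent. Neither thread reads the variable it writes, and both buffers are FIFO. Hence successive reads of $y$ return already sent values $v_i$ (or $v_0$) with non-decreasing indices. The test against $\ell$ makes these indices positive and strictly increasing. Call the sequence of values sent after the last received one the *queue*. Then a completed $\mathsf{recv}$ removes a nonempty prefix of the queue and returns the last value of that prefix.

Losses can be avoided. In the *lossless schedule*, each $\mathsf{recv}$ is preceded by one update of the main thread, one round of the relay and one update of the relay. There are no other updates or relay steps. Each $\mathsf{recv}$ on a nonempty queue then reads its first value $v_i$, and completes if $v_i\ne v_{i-1}$.

**Storing a Ring.** A *ring* is a sequence of $s\ge3$ distinct values $d_0=0,d_1,\dots,d_{s-1}$, with indices taken modulo $s$. Let $B_i$ be the two-letter word $d_{i+1}d_i$. The ring is *stored at position $i$* if two registers $p,c$ hold $d_{i-1},d_i$ and the queue is
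$$B_i\,B_{i+1}\cdots B_{i+s-2}.$$
Define
$$\mathsf{rotate}:\ \ \mathsf{recv}(e);\ \mathsf{recv}(e');\ e'=c;\ \mathsf{send}(c);\ \mathsf{send}(p);\ p:=c;\ c:=e .$$

**Lemma 1.** *If a ring is stored at position $i$ and $\mathsf{rotate}$ completes, then the ring is stored at position $i+1$.*

*Proof.* The block $B_{i-1}$ is absent, so $c=d_i$ occurs in the queue only in second place. The test $e'=c$ therefore forces the two receives to take exactly the first two values, and $e=d_{i+1}$. The two sends append $B_{i-1}$. ∎

**Reduction from Two-Counter Machines.** The main thread guesses $d_1,d_2$ and checks that $0,d_1,d_2$ are distinct. It sends $d_1,0,d_2,d_1$ and sets $p$ to $d_2$, while $c$ is still $0$. A ring of size three is now stored at position $0$. The thread then executes the following code any number of times:
$$a:=\circledast;\quad \textbf{repeat}\ (a\neq c;\ \mathsf{rotate})\ \textbf{until}\ c=0;\quad \mathsf{send}(a);\ \mathsf{send}(p);\ p:=a .$$
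By Lemma 1, the loop compares $a$ with every value of the ring and returns to position $0$. The last three instructions leave the ring $d_0,\dots,d_{s-1},a$ stored at position $0$.

Finally, the thread simulates the counter machine. A counter with value $i<s$ is represented by a register $r$ that holds $d_i$.

- *Zero test:* compare $r$ with $0$.
- *Increment:* rotate until $p=r$, test $c\ne0$, and set $r:=c$.
- *Decrement of a nonzero counter:* rotate until $c=r$, and set $r:=p$.

The thread enters $q_{\mathit{final}}$ when the machine halts.

*Proof of Theorem 1.* By Lemma 1, every completed instruction is simulated correctly. So if $q_{\mathit{final}}$ is reachable, the machine halts.

Conversely, suppose that the machine halts. Use the lossless schedule, and build a ring whose size exceeds all counter values of the computation. Each value sent differs from its predecessor. This is clear for the first four. Later, at position $i$, the last value sent is $d_{i-2}$, and it is followed by $d_i,d_{i-1}$ or by a new value and $d_{i-1}$; recall that $s\ge3$. Hence every rotation completes, and the run reaches $q_{\mathit{final}}$. ∎

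## 5 Context Bounded Analysis

A *context* is a sequence of steps, updates included, that all belong to one thread. The problem $\mathsf{CB}(k)\text{-}\mathsf{Reach}[D,\mathsf{Rl}]$ asks whether $q_{\mathit{final}}$ is reached by a run made of at most $k$ contexts. The bound $k\ge1$ is fixed or given in unary. This is also the setting of [1], whose algorithm stores tables indexed by the contexts.

### 5.1 Lower Bound

**Theorem 2.** *For every $k\geq 1$, the problem $\mathsf{CB}(k)\text{-}\mathsf{Reach}[D,\{=,\neq\}]$ is PSPACE hard.*

*Proof.* Take a polynomially space bounded Turing machine and an input. A single thread has a register $s_a$ for each tape symbol $a$ and a register $r_i$ for each tape cell $i$. It guesses the $s_a$, checks that they are distinct, and copies them into the $r_i$ to form the initial tape. Its control state then holds the machine state and the head position $i$. A move that reads $a$ and writes $b$ becomes $r_i=s_a;\ r_i:=s_b$. Accepting states lead to $q_{\mathit{final}}$. The program is built in polynomial time, and each of its runs is a single context. ∎

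### 5.2 PSPACE Upper Bound

**Removing the Gaps.** Obtain $P^\circ$ from $P$ by replacing $\le_0$ with $\le$, and all other relations $<_n$ and $\le_n$ with $<$. We run $P^\circ$ over the real interval $E$, where $E=[0,\infty)$ if $D=\mathbb N$, and $E=\mathbb R$ if $D=\mathbb R$.

To *renumber* finitely many values *with spacing $N$* is to replace the distinct positive ones by $N,2N,\dots$ and the distinct negative ones by $-N,-2N,\dots$, preserving their order and keeping $0$.

**Lemma 2.** *$P$ over $D$ reaches $q_{\mathit{final}}$ within $k$ contexts if and only if $P^\circ$ over $E$ does.*

*Proof.* A run of $P$ is a run of $P^\circ$, since $D\subseteq E$ and tests were only weakened. Conversely, a run of $P^\circ$ contains finitely many values. Renumber them, throughout the run, with a positive integer spacing larger than every constant $n$ in $P$. This preserves $0$, equality and order, so the result is again a run. Its values lie in $D$, and distinct values differ by more than every $n$. Hence it passes the original tests. ∎

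From now on we consider $P^\circ$ over $E$, and buffers may hold arbitrary patches. We add to each configuration an active thread and a context number $j\le k$. Only the active thread may move. If $j<k$, a *switch* step increments $j$ and chooses the next active thread. Initial configurations have $j=1$ and any active thread.

Let $\operatorname{dist}(\gamma)\in\mathbb N\cup\{\infty\}$ be the least number of steps from $\gamma$ to a configuration that contains $q_{\mathit{final}}$. We must decide whether some initial configuration has finite distance.

**Bounding the Buffers.** A *merge* replaces two adjacent entries $f,g$ of a buffer by the single entry $f\triangleleft g$.

**Lemma 3.**

*(a) If a merge turns $\gamma$ into $\gamma'$ and $\operatorname{dist}(\gamma')$ is finite, then $\operatorname{dist}(\gamma)$ is finite.*

*(b) If a buffer of $\gamma$ has $k+2$ entries, then some merge in that buffer yields a configuration $\gamma'$ with $\operatorname{dist}(\gamma')\le\operatorname{dist}(\gamma)$.*

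*Proof.* A merge changes no view, by associativity. It also leaves the memory unchanged and empties no buffer. So $\gamma$ and $\gamma'$ can copy each other's steps up to the update of $f$, respectively of $f\triangleleft g$.

(a) Copy a path from $\gamma'$ to $q_{\mathit{final}}$. If it updates $f\triangleleft g$, update $f$ and then $g$ instead. From there on the configurations coincide.

(b) We may assume that $\operatorname{dist}(\gamma)$ is finite. Fix a shortest path from $\gamma$ to $q_{\mathit{final}}$. Label each of the $k+2$ entries with the number of the context in which it leaves the buffer, or with $k+1$ if it never does. The labels are non-decreasing along the buffer, so two adjacent entries $f,g$ have the same label. Merge them and copy the path. If their label is $k+1$, we are done.

Otherwise, skip the update of $f$, and update $f\triangleleft g$ at the moment when the original path updates $g$. Between these two moments there is no switch, so only the owner of the buffer moves. Its oldest entry is $g$ throughout, so it performs no update and no $\mathsf{arw}$. It therefore depends on the memory only through its view, which is the same on both paths:
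$$(M\triangleleft f)\triangleleft g\triangleleft\cdots\;=\;M\triangleleft(f\triangleleft g)\triangleleft\cdots .$$
So these steps can be copied too. After the second moment the configurations coincide. ∎

**Bounding the Values.** We write $h(\gamma)$ for the result of applying a map $h$ to all values in the registers, memory and buffers of $\gamma$.

**Lemma 4.** *Let $V\subseteq E$ be a finite set that contains $0$ and all values of $\gamma$. If $h:V\to E$ is strictly increasing and $h(0)=0$, then $\operatorname{dist}(h(\gamma))=\operatorname{dist}(\gamma)$.*

*Proof.* Extend $h$ piecewise linearly to an increasing bijection of $E$. The program $P^\circ$ only copies values, guesses them, and compares them by order and equality. So this bijection and its inverse map steps to steps. ∎

**Theorem 3 (main theorem).** *Let $D$ be $\mathbb N$ or $\mathbb R$, and let $k\geq1$ be fixed or given in unary. Then $\mathsf{CB}(k)\text{-}\mathsf{Reach}[D,\mathsf{Rl}_{\le n}]$ is PSPACE complete.*

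*Proof.* Hardness is Theorem 2. For membership it suffices, by Lemma 2, to treat $P^\circ$ over $E$. A configuration with at most $k+1$ entries per buffer holds at most
$$m=|R|+|X|+(k+1)\,|T|\,|X|$$
values. Our nondeterministic algorithm chooses an initial configuration and repeats the following round. It accepts as soon as $q_{\mathit{final}}$ appears.

1. Take a step. If it is a guess, choose an integer in $E$ of absolute value at most $2m+1$.
2. If a buffer now has $k+2$ entries, perform some merge in it.
3. Renumber the values of the configuration with spacing $2$.

Between rounds, each buffer has at most $k+1$ entries, and all values are integers of absolute value at most $2m$. So the algorithm uses polynomial space.

None of the three actions turns an infinite distance into a finite one. This holds by definition for the first, by Lemma 3(a) for the second, and by Lemma 4 for the third. So if the algorithm accepts, its initial configuration has finite distance.

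Conversely, suppose that a round starts at a finite positive distance. Take the first step of a shortest path. If this step guesses a value $d$ that is neither $0$ nor already stored, replace $d$ by an odd integer that compares in the same way with $0$ and with all stored values. Since these are even and at most $2m$ in absolute value, such an integer exists in the permitted range. By Lemma 4, the replacement does not change the distance of the successor. So the first action can decrease the distance. By Lemma 3(b), the second can be performed without increasing it, and by Lemma 4 the third preserves it. Hence some sequence of choices reaches distance $0$ and accepts.

The problem is therefore in NPSPACE, which equals PSPACE by Savitch's theorem [9]. ∎

## 6 Conclusion

For order and gap tests over $\mathbb N$ or $\mathbb R$, reachability under TSO within $k$ contexts can be decided by dropping the gaps and executing the program with short buffers and small integers. The context bound enters only through the pigeonhole argument of Lemma 3. That lemma never inspects a value, so it also applies to other data domains and to other operations on registers.
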